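# An item-by-item proof of the Benders and submodular reformulations for increasing concave utility functions composed with a set-union operator

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the problem of selecting sets so as to maximize the expected value of a concave, increasing, and differentiable function of the nonnegative weight they cover. Coniglio, Furini, and Ljubić (Mathematical Programming 196:9–56, 2022) reformulated it by combining tangents of the utility function with either Benders cuts or submodular cuts. They showed that both reformulations are valid and that the inequalities of the first kind reproduce or dominate those of the second. They also showed that, if the utility and its derivative can be evaluated in constant time, separation takes linear time per scenario, at fractional points for the first kind and at integer points for the second. We give a shorter proof of all these statements. Both kinds of cuts are sums over the covered items. For a single item there are only two Benders cuts, and the submodular cuts fit in a table of four rows. The proof uses no linear programming duality, no Fourier–Motzkin elimination, and no result on submodular functions.

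**Keywords** Submodular maximization · Benders decomposition · Outer approximation · Maximal covering location problems

**Mathematics Subject Classification** 90C57 · 90C27 · 90C11

## 1 Introduction

Concave utility functions are a standard way of bringing risk aversion into discrete optimization. Ahmed and Atamtürk [2] studied the case in which the argument of the utility is linear in the binary decisions. In maximal covering location (Cordeau et al. [4]) and influence maximization (Wu and Küçükyavuz [14], Güney et al. [7]), the natural argument is instead the weight of a union of sets. Coniglio et al. [3] developed exact methods for this case. In this article, we show that their main result can be proved by looking at one item at a time.

### 1.1 The problem studied in Coniglio et al. [3]

Let $N$ be a set of *items*, $\hat N$ a set of $\hat n$ *metaitems*, and $G=(\hat N\cup N,E)$ a bipartite graph. Metaitem $\ell$ covers its neighbors $N(\ell)$, and item $j$ is covered by its neighbors $\hat N(j)$. For $S\subseteq\hat N$, let $N(S):=\bigcup_{\ell\in S}N(\ell)$, and let $\chi^S$ be the characteristic vector of $S$.

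Each scenario $i$ in a finite set $M$ has a probability $\pi_i>0$, item values $a_{ij}\ge0$, and a constant $d_i\ge0$. Given a polyhedron $Y\subseteq[0,1]^{\hat n}$ and a concave, increasing, and differentiable function $f:\mathbb R\to\mathbb R$, the problem is

$$
\max\Big\{\sum_{i\in M}\pi_i\,f\big(q_i(S)\big):\ S\subseteq\hat N,\ \chi^S\in Y\Big\},
\qquad q_i(S):=d_i+\sum_{j\in N(S)}a_{ij}. \tag{1}
$$

We use "increasing" in the weak sense, whereas [3] assumes $f$ to be strictly increasing.

The main result of [3] concerns two reformulations of Problem (1). Both replace $f$ by an outer approximation (OA). Ref(OA+BC) then bounds $q_i$ by Benders cuts, and Ref(OA+SC) bounds it by submodular cuts. The result is spread over seven propositions, which establish validity (Propositions 3 and 5), linear-time separation (Propositions 4 and 6), and the fact that Benders cuts subsume the submodular cuts (Propositions 9–11). We collect them in Theorem 1.

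### 1.2 Earlier work on the two families of cuts

Outer approximation is due to Duran and Grossmann [5]. Submodular cuts come from Nemhauser et al. [13] and Nemhauser and Wolsey [12]. Ljubić and Moreno [11] apply both, customer by customer, in competitive facility location.

Closed-form Benders cuts for maximal covering are due to Cordeau et al. [4], who solve the dual subproblem separately for each item. This approach is developed further in [3], in Lamontagne et al. [9], and in Zhang et al. [15]. Writing the coverage of an item as the minimum of $1$ and a sum of variables is also classical, see Ageev and Sviridenko [1] and Karimi et al. [8]. Our Sect. 3.1 is the primal form of these known observations.

The two families are compared for influence maximization in [14] and [7], and the latter establishes a correspondence between Benders cuts and submodular cuts. The comparison proved here is that of [3], which is used, e.g., by Legault and Frejinger [10].

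### 1.3 Contribution and outline of the paper

The proof in [3] introduces auxiliary variables and projects them out. It obtains one reformulation from the inequalities of [13], and the other from linear programming duality and a description of the optimal dual solutions. It then treats three submodular cuts in turn, each time proposing dual multipliers and rearranging the resulting sums.

Our contribution is a simpler proof. The submodular cuts depend linearly on the set function, so they split over the items just as the Benders cuts do. It therefore suffices to evaluate them for one item. This single computation gives all three comparisons and produces the multipliers. It also gives the validity and the separation algorithm of Ref(OA+SC). The only outside fact we need is that a concave function lies below its tangents.

Section 2 defines the reformulations and states the theorem, and Sect. 3 contains its entire proof. The next two sections are complements. Section 4 treats the other comparisons made in [3], one of which requires strict concavity. Section 5 treats utility functions that are not increasing. Section 6 concludes.

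## 2 Preliminaries

Both reformulations maximize $\sum_{i\in M}\pi_iw_i$ over $w\in\mathbb R^M$ and $y\in Y\cap\{0,1\}^{\hat n}$, subject to a family of constraints for each scenario. We fix a scenario and omit its index. We write
$$a(A):=\sum_{j\in A}a_j,\qquad y(C):=\sum_{\ell\in C}y_\ell,\qquad T_p(z):=f(p)+f'(p)(z-p).$$
For $y\in[0,1]^{\hat n}$, let

$$
Q(y):=d+\sum_{j\in N}a_j\min\{1,\,y(\hat N(j))\}.
$$

This is the maximum of $d+\sum_ja_jx_j$ subject to $0\le x_j\le1$ and $x_j\le y(\hat N(j))$, i.e., the value function of the Benders subproblem in [3]. It satisfies $Q(\chi^S)=q(S)$.

### 2.1 The constraints of Ref(OA+BC)

The Benders cuts of [3] have right-hand sides $d+\sum_j\sigma_j+\sum_j\delta_j\,y(\hat N(j))$, where $(\delta,\sigma)$ is an extreme point of $\{(\delta,\sigma)\ge0:\delta_j+\sigma_j\ge a_j,\ j\in N\}$. This polyhedron is a product of planar ones, with extreme points $(\delta_j,\sigma_j)=(0,a_j)$ and $(a_j,0)$. The right-hand sides are therefore the functions

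$$
B_A(y):=d+\sum_{j\in A}a_j+\sum_{j\notin A}a_j\,y(\hat N(j)),\qquad A\subseteq N.
$$

Let $Z$ be any set with $Y\cap\{0,1\}^{\hat n}\subseteq Z\subseteq[0,1]^{\hat n}$. The constraints of Ref(OA+BC), which [3] states with $Z=Y$, are

$$
w\le T_{Q(\hat y)}\big(B_A(y)\big),\qquad \hat y\in Z,\ A\subseteq N. \tag{OA+BC}
$$

### 2.2 The constraints of Ref(OA+SC)

For any set function $h$ on $\hat N$, let $\varrho^h_\ell(R):=h(R\cup\{\ell\})-h(R)$, and define

$$
\begin{aligned}
U_1^h(S;y)&:=h(S)+\sum_{\ell\notin S}\varrho^h_\ell(S)\,y_\ell-\sum_{\ell\in S}\varrho^h_\ell(\hat N\setminus\{\ell\})\,(1-y_\ell),\\
U_2^h(S;y)&:=h(S)+\sum_{\ell\notin S}\varrho^h_\ell(\emptyset)\,y_\ell-\sum_{\ell\in S}\varrho^h_\ell(S\setminus\{\ell\})\,(1-y_\ell),\\
U_3^h(S;y)&:=h(S)+\sum_{\ell\notin S}\varrho^h_\ell(S)\,y_\ell .
\end{aligned}
$$

These are the right-hand sides of the three submodular cuts. We take them as definitions and do not assume that they bound $h$. For $r\in\{1,2,3\}$, consider

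$$
w\le T_{q(S)}\big(U_r^q(S;y)\big),\qquad S\subseteq\hat N. \tag{OA+SC$_r$}
$$

Ref(OA+SC) consists of the families with $r=1$ and $r=2$.

### 2.3 Statement of the main result

We call a family of constraints $w\le L(y)$ *exact at* $y^*$ if the minimum of $L(y^*)$ over the family is $f(Q(y^*))$. Since $\pi_i>0$, a reformulation is valid if its constraints are exact at every point of $Y\cap\{0,1\}^{\hat n}$ in every scenario. To separate a point $(w^*,y^*)$, it suffices to compute a constraint attaining the minimum: if this one is satisfied, all of them are.

As in [3], constraints associated with the same set $S$ are compared coefficient by coefficient. Thus $w\le L(y)$ *dominates* $w\le L'(y)$ if $L'-L$ is a nonnegative combination of the terms $y_\ell$, $\ell\notin S$, and $1-y_\ell$, $\ell\in S$. The domination is *strict* if $L'\ne L$.

Running times assume that $f$, $f'$, and arithmetic operations take constant time. Isolated vertices of $G$ contribute nothing to the constraints we compute and are skipped.

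**Theorem 1** (Coniglio et al. [3]) *Let $f$ be concave, increasing, and differentiable, and let $a\ge0$. The following holds in each scenario.*

1. *Constraints (OA+BC) are exact at every $y^*\in Z$, integer or not, and can be separated there in time $O(|E|)$. In particular, Ref(OA+BC) is valid.*

2. *For $S\subseteq\hat N$, let $k_j:=|\hat N(j)\cap S|$ and*
$$
A_1:=\{j:k_j\ge1,\ |\hat N(j)|\ge2\},\qquad A_2:=\{j:k_j\ge2\},\qquad A_3:=\{j:k_j\ge1\}.
$$
*Then, identically in $y$,*
$$
\begin{gathered}
U_1^q(S;y)=B_{A_1}(y),\qquad U_3^q(S;y)=B_{A_3}(y),\\
U_2^q(S;y)=B_{A_2}(y)+\sum_{\ell\notin S}a\big(N(\ell)\cap A_2\big)\,y_\ell .
\end{gathered}\tag{2}
$$
*Hence the inequality (OA+BC) written for $\hat y=\chi^S$ and $A=A_r$ coincides with (OA+SC$_r$) for $r=1,3$ and dominates it for $r=2$. For strictly increasing $f$, the domination is strict if and only if $a(N(\ell)\cap A_2)>0$ for some $\ell\notin S$.*

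3. *For each $r$, Constraints (OA+SC$_r$) are exact at every $y^*\in\{0,1\}^{\hat n}$ and can be separated there in time $O(|E|)$. In particular, Ref(OA+SC) is valid.*

Part 1 gives Proposition 5 of [3] with $Z=Y\cap\{0,1\}^{\hat n}$ or $Z=Y$. It gives their Proposition 6 with $Z=Y$, or with $Z=[0,1]^{\hat n}$ if points outside $Y$ are to be separated. Part 3 gives their Propositions 3 and 4.

Part 2 gives their Propositions 9–11, the sets $A_3,A_1,A_2$ corresponding to their multipliers (6), (7), (8). Their condition for strictness reads $\varrho^q_\ell(\emptyset)>\varrho^q_\ell(S)+a(\{j\in N(\ell):k_j=1\})$. It is the same as ours, because $\varrho^q_\ell(\emptyset)=a(N(\ell))$ and $\varrho^q_\ell(S)=a(\{j\in N(\ell):k_j=0\})$.

## 3 Item-by-item decomposition and proof of Theorem 1

### 3.1 Validity and separation of Ref(OA+BC)

*Proof of part 1* The function $B_A$ arises from $Q$ by replacing each minimum with one of its two arguments. Thus

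$$
B_A(y)\ge Q(y),\quad\text{with equality if }A=\{j:y(\hat N(j))\ge1\}. \tag{3}
$$

The tangent $T_p$ is increasing and lies above $f$, so

$$
T_p(z)\ge T_p(Q(y))\ge f(Q(y))\quad\text{for all }z\ge Q(y), \tag{4}
$$

with equality throughout if $z=p=Q(y)$. Hence every right-hand side in (OA+BC) is at least $f(Q(y^*))$ at $y^*$. This value is attained for $\hat y=y^*$ and $A=\{j:y^*(\hat N(j))\ge1\}$.

One pass over $E$ yields the sums $y^*(\hat N(j))$, and with them $Q(y^*)$, $A$, and the constant term of $B_A$. A second pass yields the coefficients $a(N(\ell)\setminus A)$ of the variables $y_\ell$. $\square$

### 3.2 Comparison between submodular cuts and Benders cuts

For $C\subseteq\hat N$, let $u_C(S):=1$ if $S\cap C\ne\emptyset$ and $u_C(S):=0$ otherwise. This is the function $q$ of an instance with $d=0$ and a single item of value $1$, covered by the metaitems in $C$. Its two Benders cuts have right-hand sides $1$ and $y(C)$.

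**Lemma 1** *Let $h=u_C$ and $k=|C\cap S|$. Then $U_r^h(S;y)$ is given by the following table.*

| Case | $r=1$ | $r=2$ | $r=3$ |
|---|---|---|---|
| $k=0$ | $y(C)$ | $y(C)$ | $y(C)$ |
| $k=1=\lvert C\rvert$ | $y(C)$ | $y(C)$ | $1$ |
| $k=1<\lvert C\rvert$ | $1$ | $y(C)$ | $1$ |
| $k\ge2$ | $1$ | $1+y(C\setminus S)$ | $1$ |

*Proof* We have $\varrho^h_\ell(R)=1$ if $\ell\in C$ and $R\cap C=\emptyset$, and $\varrho^h_\ell(R)=0$ otherwise.

If $k=0$, then $h(S)$ and the sums over $\ell\in S$ vanish, and each sum over $\ell\notin S$ equals $y(C)$.

If $k\ge1$, the first two terms add up to $1$ for $r=1,3$ and to $1+y(C\setminus S)$ for $r=2$. A term $1-y_\ell$ is subtracted precisely when $r=1$ and $C=\{\ell\}$, or when $r=2$ and $C\cap S=\{\ell\}$. In both cases, the result is $y(C)$. $\square$

*Proof of part 2* We have $q=d+\sum_ja_ju_{\hat N(j)}$. The expression $U_r^h$ is linear in $h$ and equals $d$ for the constant function $h=d$. Therefore

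$$
U_r^q(S;y)=d+\sum_{j\in N}a_j\,U_r^{u_{\hat N(j)}}(S;y).
$$

By Lemma 1, item $j$ contributes $a_j\,y(\hat N(j))$ if $j\notin A_r$ and $a_j$ if $j\in A_r$, just as it does in $B_{A_r}$. The only exception is an additional term $a_j\,y(\hat N(j)\setminus S)$ when $r=2$ and $j\in A_2$. This is (2).

Applying $T_p$ with $p=q(S)=Q(\chi^S)$ multiplies differences by $f'(p)\ge0$. If $f$ is strictly increasing, then $f'(p)\ge f(p+1)-f(p)>0$. The claims on domination follow. $\square$

### 3.3 Validity and separation of Ref(OA+SC)

*Proof of part 3* By (2) and (3), $U_r^q(S;y)\ge Q(y)$ for all $S$ and all $y\in[0,1]^{\hat n}$. By (4), every right-hand side in (OA+SC$_r$) is then at least $f(Q(y))$. At a binary point $y^*$, this value is attained by the set $S$ with $\chi^S=y^*$, since $U_r^q(S;\chi^S)=q(S)$.

One pass over $E$ yields the numbers $k_j$ and $|\hat N(j)|$, hence $q(S)$ and $A_r$. A second pass yields all the coefficients in (2). $\square$

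This completes the proof of Theorem 1.

## 4 On the remaining comparisons of strength

### 4.1 Comparison between the first and the second cut

**Remark 1** For strictly increasing $f$, neither of (OA+SC$_1$) and (OA+SC$_2$) always dominates the other. The same holds for their Benders counterparts.

These are Remarks 1 and 2 of [3], and the third row of Lemma 1 proves both. Take one item of value $1$ covered by metaitems $1$ and $2$, with $d=0$ and $S=\{1\}$. Then $U_1^q=B_{A_1}=1$ and $U_2^q=B_{A_2}=y_1+y_2$. Their difference $y_2-(1-y_1)$ has coefficients of both signs.

### 4.2 Comparison with the submodular cuts of the composed function

Let (SC$_r$) denote the constraint $w\le U_r^{f\circ q}(S;y)$, for $r=1,2$. Propositions 7, 8, and 12 of [3] compare it with (OA+SC$_r$) by weighing secants of $f$ against tangents. Their argument can be condensed into one formula.

**Proposition 1** *Under the assumptions of Theorem 1, let $S\subseteq\hat N$.*

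1. *(SC$_1$) dominates (OA+SC$_1$) if $q(S)=q(\hat N)$, and (SC$_2$) dominates (OA+SC$_2$) if $q(S)=q(\emptyset)$.*
2. *(OA+SC$_2$) dominates (SC$_2$) if $q(\{\ell\})\le q(S)$ for all $\ell\notin S$ and $q(S\setminus\{\ell\})=q(S)$ for all $\ell\in S$.*
3. *Let $f$ be strictly concave. Neither of (SC$_r$) and (OA+SC$_r$) dominates the other if there are $\ell\notin S$ and $\ell'\in S$ such that*
   - *for $r=1$: $q(S)<q(S\cup\{\ell\})$ and $q(S)\le q(\hat N\setminus\{\ell'\})<q(\hat N)$;*
   - *for $r=2$: $q(\emptyset)<q(\{\ell\})\le q(S)$ and $q(S\setminus\{\ell'\})<q(S)$.*
4. *If $f$ is affine, (SC$_r$) and (OA+SC$_r$) coincide, so part 2 of Theorem 1 also applies to (SC$_r$).*

*Proof* Let $R_\ell$ be the set at which $U_r$ evaluates the marginal contribution of $\ell$, and let $I_\ell:=[q(R_\ell),q(R_\ell\cup\{\ell\})]$. The right-hand side of (SC$_r$) minus that of (OA+SC$_r$) is

$$
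\sum_{\ell\notin S}\Delta_\ell\,y_\ell-\sum_{\ell\in S}\Delta_\ell\,(1-y_\ell),
\qquad \Delta_\ell:=\int_{I_\ell}\big(f'(t)-f'(q(S))\big)\,dt .
$$

By concavity, $\Delta_\ell\ge0$ if $I_\ell$ lies weakly to the left of $q(S)$, and $\Delta_\ell\le0$ if it lies weakly to the right. These signs are strict if $f$ is strictly concave and $I_\ell$ has positive length.

In part 1, $I_\ell$ lies to the right for $\ell\notin S$ and to the left for $\ell\in S$. In part 2, it lies to the left for $\ell\notin S$ and is a point for $\ell\in S$. In part 3, $I_\ell$ and $I_{\ell'}$ have positive length and lie on the same side, so $y_\ell$ and $1-y_{\ell'}$ have coefficients of opposite signs. In part 4, every $\Delta_\ell$ is zero. $\square$

Part 3 is stated in [3] without strict concavity, but some such assumption is needed. Its conditions on $q$ hold when two metaitems each cover their own item of value $1$ and $|S|=1$. For affine $f$, the two constraints nevertheless coincide.

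## 5 Generalization to utility functions that are not increasing

For a utility function that is only concave and differentiable, [3] adds constraints based on the polymatroid inequalities of Edmonds [6]. Their validity can also be checked on a single item. For an ordering $\mu$ of $\hat N$, let

$$
P_\mu^h(y):=h(\emptyset)+\sum_{t=1}^{\hat n}\varrho^h_{\mu(t)}\big(\{\mu(1),\dots,\mu(t-1)\}\big)\,y_{\mu(t)} .
$$

**Proposition 2** *Let $f$ be concave and differentiable, and let $a\ge0$. From any one of the families (OA+BC) and (OA+SC$_r$), keep the constraints whose tangent has nonnegative slope. Add the constraints $w\le T_{Q(\hat y)}(P_\mu^q(y))$ for all $\mu$ and all $\hat y\in Z$ with $f'(Q(\hat y))<0$. The resulting family is exact at every point of $Y\cap\{0,1\}^{\hat n}$.*

*Proof* For $h=u_C$, we have $P_\mu^h(y)=y_\ell$, where $\ell$ is the first element of $C$ in the ordering (and $P_\mu^h=0$ if $C=\emptyset$). On $[0,1]^{\hat n}$, this is at most $\min\{1,y(C)\}$, with equality if $y=\chi^S$ and $\mu$ lists $S$ first. By linearity in $h$, we obtain $P_\mu^q(y)\le Q(y)$, with equality in the same case.

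If $f'(p)<0$, it follows that $T_p(P_\mu^q(y))\ge T_p(Q(y))\ge f(Q(y))$. The retained constraints also have right-hand side at least $f(Q(y))$, because (4) needs only concavity and $f'(p)\ge0$.

Now let $\chi^S\in Y$. If $f'(q(S))\ge0$, the constraint that attains $f(q(S))$ in Sect. 3 has been retained. Otherwise, this value is attained by taking $\hat y=\chi^S$ and an ordering that lists $S$ first. $\square$

## 6 Conclusions

We have derived the validity, the separation algorithms, and the relative strength of the two reformulations of Coniglio et al. [3] from the case of one item. For an item covered by the metaitems in $C$, a Benders cut bounds $\min\{1,y(C)\}$ by one of its two arguments. The three submodular cuts do the same, except that the second uses $1+y(C\setminus S)$ in place of $1$ when $S$ covers the item at least twice. This one entry of Lemma 1 accounts for the whole difference between a submodular cut and its Benders counterpart.
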